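\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newtheorem*{pcp}{PCP for PPAD}

\newcommand{\eps}{\epsilon}
\newcommand{\ppad}{\mathsf{PPAD}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\vhub}{\mathsf{hub}}
\newcommand{\vcap}{\mathsf{cap}}
\newcommand{\vsel}{\mathsf{sel}}
\newcommand{\vvar}{\mathsf{var}}
\newcommand{\vexit}{\mathsf{exit}}
\newcommand{\vpin}{\mathsf{pin}}

\title{The Complexity of Turn-Based Stochastic Games\\ with Localized Mixed-Sign Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stationary Nash equilibria (NE) of discounted turn-based stochastic games in which each of $n$ players controls one state. Jin, Muthukumar and Sidford proved that approximating an NE is $\ppad$-hard when each player has rewards at up to four states. For players rewarded only at their own states, they gave an efficient algorithm when all rewards share a sign, and left the mixed-sign case open.

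First, we prove that this case is $\ppad$-complete at inverse-polynomial accuracy, for every fixed rational discount factor in $(0,1)$. This holds even if all transitions are deterministic and each player receives a fixed reward of $+1$ or $-1$ at her own state. Second, given the PCP-for-PPAD conjecture, a proof of which appears in a recent preprint, we prove that the same problem is $\ppad$-complete at a small constant accuracy. This holds with boundedly many actions per state, and even if only the average regret of the players must be small. If random transitions are allowed, both results hold with two actions per state.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a stochastic game~\cite{Sha53}, several players steer a common Markov chain, and each collects her own stream of rewards. When rewards are discounted, there is always a Nash equilibrium (NE) in stationary strategies~\cite{Fin64,Tak64}. Jin, Muthukumar and Sidford~\cite{JMS22}, and independently Daskalakis, Golowich and Zhang~\cite{DGZ23}, showed that approximating one is $\ppad$-hard even in \emph{turn-based} games, where a single player moves at each state.

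The hard games of~\cite{JMS22} have one state per player, and each player has non-zero rewards at no more than four states. Rewards at other players' states are central to that reduction, because they are how one player reads the mixed action of another. We ask: \emph{does hardness survive when a player cares only about how often the game visits her own state?}

\paragraph{Localized rewards:}
Rewards are \emph{localized} if each player is rewarded only at the one state she controls. If all rewards also have the same sign, an $\eps$-NE can be found in time polynomial in the size of the game, $1/\eps$ and $1/(1-\gamma)$, where $\gamma$ is the discount factor~\cite{JMS22}. With both signs present, the same paper shows that deciding whether a pure NE exists is NP-hard, and lists the complexity of mixed NE as an open problem. We show that this problem is $\ppad$-complete at inverse-polynomial accuracy, for every fixed rational $\gamma\in(0,1)$.

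\paragraph{Deterministic transitions:}
Our result holds in the most restricted class of games considered in~\cite{JMS22}, where transitions are deterministic and rewards do not depend on actions. Our instances are directed graphs with a sign on each vertex. Each vertex chooses a distribution over its outgoing arcs. Positive vertices want the resulting random walk to come back to them, and negative vertices want it to stay away. When all signs agree, \cite{JMS22} computes an exact pure NE of such a game in polynomial time.

\paragraph{Constant accuracy:}
The hardness theorem of~\cite{JMS22} holds at a small constant accuracy. We obtain constant accuracy for our games from the PCP-for-PPAD conjecture~\cite{BPR16}, for which a proof is given in the preprint~\cite{Ope26}. Hardness then persists when a small constant fraction of the players may play arbitrarily.

\paragraph{Summary:}
One rewarded state per player suffices for $\ppad$-hardness, and neither chance moves nor numerical rewards are needed. Table~\ref{tab:summary} compares this with~\cite{JMS22}.

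\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
Rewards of a player & Inverse-polynomial accuracy & Small constant accuracy\\
\hline\hline
At up to four states, $\gamma\ge1/2$ & $\ppad$-complete~\cite{JMS22} & $\ppad$-complete~\cite{JMS22}\\
\hline
Localized, common sign & Polynomial~\cite{JMS22} & Polynomial~\cite{JMS22}\\
\hline
Localized, mixed signs & $\ppad$-complete & $\ppad$-complete, given PCP\\
(even $\pm1$ and deterministic) & (Theorem~\ref{thm:poly}) & for PPAD (Theorem~\ref{thm:const})\\
\hline
\end{tabular}
\caption{Stationary NE of turn-based games with one state per player and fixed $\gamma$.}
\label{tab:summary}
\end{table}

\paragraph{Paper organization:}
Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:overview} states the results and explains the approach, and Section~\ref{sec:related} discusses related work. The proofs are in Sections~\ref{sec:found} and~\ref{sec:hard}. Appendix~\ref{app:minmax} proves an auxiliary statement that is needed only for constant accuracy.

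\section{Preliminaries}\label{sec:prelim}

\paragraph{Signed return games.}
A \emph{signed return game} has $n$ players, $n$ states and a discount factor $\gamma\in(0,1)$. Player $i$ controls state $i$, where she has a finite set of actions. Each action specifies a distribution for the next state. Player $i$ has a sign $\sigma_i\in\{+1,-1\}$. She receives $\sigma_i$ whenever the game is at state $i$, and receives $0$ elsewhere. The game is \emph{deterministic} if each action leads to a single state. In the terminology of~\cite{JMS22}, these are mixed-sign $\mathsf{LocReward}$ $\mathsf{O}$-$\mathsf{TBSG}$s with action-independent rewards.

\paragraph{Strategies and equilibria.}
A stationary strategy $\pi$ consists of one action distribution $\pi_i$ per player. Writing $s^t$ for the state at time $t$, the utility and regret of player $i$ are
\[
\upsilon_i(\pi)=\sigma_i\,\mathbb E\Big[\sum_{t\ge0}\gamma^t\mathbf 1\{s^t=i\}\ \Big|\ s^0=i\Big],
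\qquad
\Reg_i(\pi)=\max_{\pi_i'}\upsilon_i(\pi_i',\pi_{-i})-\upsilon_i(\pi).
\]
Thus utility is measured from a player's own state, as in the hardness theorem of~\cite{JMS22}. A strategy is an \emph{$\eps$-NE} if $\Reg_i(\pi)\le\eps$ for all $i$. Its \emph{average regret} is $\frac1n\sum_i\Reg_i(\pi)$. For fixed $\gamma$ and $\eps\ge1/\mathrm{poly}(n)$, computing an $\eps$-NE is in $\ppad$~\cite{JMS22}.

\paragraph{Min-max instances.}
A \emph{min-max instance} is a $C^1$ function $f:[0,1]^N\to\mathbb R$ with a sign $\sigma_i$ for each variable. Positive variables maximize and negative variables minimize. Define
\[
\gap_i(f,z)=\max_{c\in[0,1]}\sigma_i\,\partial_if(z)\,(c-z_i)\ \ge 0,
\qquad \gap(f,z)=\sum_i\gap_i(f,z).
\]
We often use that changing $\partial_if(z)$ by $\delta$ changes $\gap_i(f,z)$ by at most $|\delta|$.

A \emph{$D$-sparse quadratic instance} has the form
\[
Q(z)=\sum_i b_iz_i+\sum_{\{i,j\}\in E}a_{ij}z_iz_j,
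\]
where the coefficients are rationals in $[-1,1]$ and $([N],E)$ is a simple graph of maximum degree at most $D$. We use the following result of Bernasconi, Castiglioni, Celli and Hollender.

\begin{proposition}[{\cite[Theorem 5.1]{BCCH26}}]\label{prop:bcch}
There is a constant $c$ such that it is $\ppad$-hard, given a $3$-sparse quadratic instance $Q$ on $N$ variables, to find $z$ with $\gap_i(Q,z)\le N^{-c}$ for all $i$.
\end{proposition}

\paragraph{Generalized circuits.}
A generalized circuit has nodes that take values in $[0,1]$, and gates with one output and at most two inputs $a,b$. Each node is the output of at most one gate. At tolerance $\eps_0$ the gates impose the following conditions.
\begin{itemize}
\item An arithmetic gate requires its output to be within $\eps_0$ of $\alpha$, $\alpha a$, $a$, $\min(a+b,1)$ or $\max(a-b,0)$, according to its type. Here $\alpha\in[0,1]$ is a rational parameter.
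\item Call values at most $\eps_0$ false, and values at least $1-\eps_0$ true. A comparison gate must output true if $a<b-\eps_0$ and false if $a>b+\eps_0$. An AND, OR or NOT gate must output the correct truth value whenever its true and false inputs determine that value.
\end{itemize}

\begin{pcp}
There are constants $\eps_0\in(0,1/10)$ and $\delta_0>0$ such that it is $\ppad$-hard to satisfy all but a $\delta_0$ fraction of the gates of a generalized circuit at tolerance $\eps_0$.
\end{pcp}

A stronger, quasilinear form of this statement was conjectured in~\cite{BPR16} and is the main theorem of~\cite{Ope26}. Since that proof is a recent preprint, we list the statement as an assumption wherever we use it.

\section{Overview of results and techniques}\label{sec:overview}

\subsection{Complexity of NE under localized rewards}

\begin{theorem}\label{thm:poly}
Fix a rational $\gamma\in(0,1)$. There is a constant $c$ such that computing an $n^{-c}$-NE of an $n$-player signed return game with discount factor $\gamma$ is $\ppad$-complete. This holds for each of the following classes:
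\begin{enumerate}
\item[(a)] deterministic games;
\item[(b)] games with at most two actions per state.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:const}
Assume PCP for PPAD, and fix a rational $\gamma\in(0,1)$. There are constants $\eps>0$ and $A$ such that, in signed return games with discount factor $\gamma$, computing a strategy of average regret at most $\eps$ is $\ppad$-complete, and so is computing an $\eps$-NE. This holds for each of the following classes:
\begin{enumerate}
\item[(a)] deterministic games with at most $A$ actions per state;
\item[(b)] games with at most two actions per state.
\end{enumerate}
\end{theorem}

Regrets never exceed $1/(1-\gamma)$. Theorem~\ref{thm:const} therefore also covers strategies in which all but an $\eps(1-\gamma)/2$ fraction of the players have regret at most $\eps/2$. We do not estimate the constants. We also do not settle the case of games that are deterministic and have only two actions per state.

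\subsection{From circuit gates to min-max problems}

Earlier reductions use gates in which an input affects an output but is almost unaffected by it. Localized rewards obstruct this approach. By Cramer's rule, $|\upsilon_i(\pi)|$ equals $1/\det(I-\gamma P^\pi)$ times a positive factor that does not depend on $\pi_i$, where $P^\pi$ is the transition matrix~\cite{JMS22}. So all positive players minimize this determinant and all negative players maximize it. The players form two opposing teams with a single objective.

We therefore reduce from quadratic min-max instances. With random transitions the reduction is short. If a state moves to its neighbors with small probability, then its returns come mostly from cycles of length one and two. These cycles can encode the linear and bilinear terms.

\subsection{Removing chance moves}

Most of the work concerns deterministic games, where all randomness has to come from the players. There are three difficulties.
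\begin{itemize}
\item A player mixes only between arcs that bring the walk back to her equally well. We cannot pay her to randomize, because her reward does not depend on her action.
\item If two players on a cycle both avoid it, then neither can gain from that cycle by deviating alone. This tends to create equilibria that carry no information.
\item Path lengths supply only the numbers $\gamma,\gamma^2,\dots$, whereas we need finely tuned coefficients.
\end{itemize}
We address the first two by placing a positive and a negative player on a common cycle and giving each a private loop. The negative player is drawn to the common cycle when the positive player avoids it, so the cycle stays in use. As in matching pennies, each player's loop determines the other's probability. For the third, a further negative player on the cycle diverts a controlled fraction of the flow. With these gadgets we simulate a min-max instance in every approximate equilibrium.

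\section{Related work}\label{sec:related}

\paragraph{General-sum stochastic games:}
Membership in $\ppad$ appears in~\cite{DLM21,JMS22}. Turn-based games are hard already with two players~\cite{DGZ23}. Hansen and Nie~\cite{HN25} give an explicit accuracy for that result and place the exact two-player problem in $\ppad$. Farina et al.~\cite{FKPP26} prove hardness of stationary coarse correlated equilibria with a single controller. The two-player results concern players who control many states, so their restrictions are incomparable with ours. With one state per player the number of players must grow, since turn-based games with a constant number of states can be solved approximately in polynomial time~\cite{JMS22}.

\paragraph{Games on random walks:}
Players choose outgoing links to raise their own visit frequency in the reputation games of Hopcroft and Sheldon~\cite{HS08}, and to lower it in the buck-passing game of Cominetti, Quattropani and Scarsini~\cite{CQS18}. Signed return games are a discounted model with both kinds of player.

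\paragraph{Min-max optimization:}
Daskalakis, Skoulakis and Zampetakis~\cite{DSZ21} proved $\ppad$-hardness under coupled constraints, and Bernasconi and Castiglioni~\cite{BC26} under product constraints. The quadratic case at inverse-polynomial accuracy is due to~\cite{BCCH26} and, concurrently, \cite{APSY26}.

We need a constant-accuracy version as a tool, and we include a proof in Appendix~\ref{app:minmax}. It uses the central idea of~\cite{BC26}: an inner $\ppad$ instance inside each gadget ensures that the gadget either works or reveals a solution. Lemma~\ref{lem:steps} is a version of the piecewise-constant approximation of derivatives in~\cite{BCCH26}. The degree reduction in the appendix is the expander replacement of Papadimitriou and Yannakakis~\cite{PY91}.

\section{Foundational properties}\label{sec:found}

This section expresses regret in terms of returns and cycles, and puts min-max instances into the form that our deterministic games simulate.

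\subsection{Utilities and first returns}

Start the game at state $i$ with action $a$, and let $\tau\ge1$ be the time of the first return to $i$. Put $R_i(a)=\mathbb E[\gamma^\tau]$, with $\gamma^\infty=0$. This quantity does not depend on $\pi_i$. Write $R_i(\pi_i)=\sum_a\pi_i(a)R_i(a)$.

\begin{lemma}\label{lem:return}
In a signed return game, $\Reg_i(\pi)\ge\max_a\sigma_iR_i(a)-\sigma_iR_i(\pi_i)$.
\end{lemma}

\begin{proof}
The strong Markov property at time $\tau$ gives $\upsilon_i(\pi)=\sigma_i/(1-R_i(\pi_i))$. The function $R\mapsto1/(1-R)$ has derivative at least $1$ on $[0,1)$. Apply this to the deviation that maximizes $\sigma_iR_i(a)$.
\end{proof}

\subsection{Deterministic games from weighted digraphs}

A \emph{scheme} is a directed graph, with loops allowed and positive out-degrees, together with the following data.
\begin{itemize}
\item Each vertex $v$ has a sign $\sigma_v$ and a height $H(v)\in\{0,\dots,4\}$.
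\item Each arc has a weight $\gamma^k$, for an integer $k\ge0$, and is either \emph{short} or \emph{long}. Heights strictly increase along short arcs.
\end{itemize}
For an integer $T\ge5$, the \emph{$T$-realization} of a scheme is the following deterministic signed return game. Replace each arc $v\to v'$ of weight $\gamma^k$ by a path of length $k+H(v')-H(v)$, and add $T$ to this length if the arc is long. All these lengths are positive. The new states have one action and sign $+1$.

A strategy assigns a probability $\pi(a)$ to each arc $a$ of the scheme. The \emph{yield} of $a$ is
\[
Y(a)=\sum_{C}\ \prod_{a'\in C}\mathrm{weight}(a')\prod_{a'\in C\setminus\{a\}}\pi(a'),
\]
where $C$ ranges over the simple cycles through $a$ with exactly one long arc. The \emph{local regret} of a vertex $v$ is
\[
r_v=\max_a\sigma_vY(a)-\sigma_v\sum_a\pi(a)Y(a),
\]
where $a$ ranges over the arcs leaving $v$.

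\begin{lemma}\label{lem:scheme}
Let $\eta=\gamma^T$. In the $T$-realization, $r_v\le\Reg_v(\pi)/\eta+\eta$ for every vertex $v$ of the scheme.
\end{lemma}

\begin{proof}
Heights cancel along a closed walk. So a closed walk with $j$ long arcs is discounted by $\eta^j$ times the product of its weights. No closed walk has $j=0$. A closed walk with $j=1$ is a simple cycle, since otherwise it would split into two closed walks, one of them with $j=0$. The first-return walks with $j\ge2$ are disjoint events, and each is discounted by at most $\eta^2$. Hence $0\le R_v(a)-\eta Y(a)\le\eta^2$. Lemma~\ref{lem:return} now gives $\Reg_v(\pi)\ge\eta r_v-\eta^2$.
\end{proof}

\subsection{Reduction to selector instances}

Call a linear form $\ell(z)$ \emph{normalized} if its coefficients are non-negative and sum to at most $1$. For integers $d\ge2$ and $J\ge1$, the \emph{$J$-step replacement} of a term $\beta\,\ell(z)^d$ is
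\[
\beta\sum_{r=1}^Jc_ru_r\Big(\ell(z)-\frac rJ\Big),
\qquad c_r=d\Big(\frac rJ\Big)^{d-1}-d\Big(\frac{r-1}J\Big)^{d-1}\in\Big[0,\frac{d^2}J\Big].
\]
Here $u_1,\dots,u_J\in[0,1]$ are new variables whose sign is the sign of $\beta$.

\begin{lemma}\label{lem:steps}
Let $f$ be an affine function plus $\sum_k\beta_k\ell_k^{d_k}$, with each $\ell_k$ normalized and each $d_k\ge2$. Let $\hat f$ result from the $J$-step replacement of every power. Then for all $(z,u)$,
\[
\gap(f,z)\le J\gap(\hat f,(z,u))+\frac3J\sum_k|\beta_k|d_k^2 .
\]
\end{lemma}

\begin{proof}
Consider one term, and let $u_r^*=\mathbf 1\{\ell\ge r/J\}$. The gap of $u_r$ is $|\beta|c_r\,|\ell-r/J|\,|u_r-u_r^*|$. If $|\ell-r/J|\ge1/J$, then $|\beta|c_r|u_r-u_r^*|$ is at most $J$ times this gap. There are at most two other indices $r$, and for each of them $|\beta|c_r\le|\beta|d^2/J$. Finally, $\sum_rc_ru_r^*=d(\lfloor J\ell\rfloor/J)^{d-1}$, which is within $d^2/J$ of $d\ell^{d-1}$.

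Since $\ell$ is normalized, the replacement changes the gradient in $z$, in the $1$-norm, by at most $3|\beta|d^2/J$ plus $J$ times the total gap of $u_1,\dots,u_J$. Summing over the terms and adding the gaps of the $z$-variables in $\hat f$ proves the lemma.
\end{proof}

A \emph{selector instance} has variables $z_1,\dots,z_N$ and $M$ terms. Term $e$ has a set $I_e\subseteq[N]$ of one or two inputs, and an affine function $g_{e,i}:[0,1]\to[0,1]$ for each input $i$. The objective is
\[
S(z,u)=\sum_e\sum_{i\in I_e}u_{e,i}\,g_{e,i}(z_i).
\]
If $I_e=\{i\}$, then $u_{e,i}=1$, and we set $\sigma_e=+1$. If $I_e=\{i,j\}$ with $i<j$, then $(u_{e,i},u_{e,j})=(u_e,1-u_e)$, where $u_e\in[0,1]$ is a further variable with sign $\sigma_e$.

\begin{lemma}\label{lem:selector}
Fix $D$. Given a $D$-sparse quadratic instance $Q$ and an integer $J\ge8$, one can construct a selector instance $S$ in time polynomial in $J$ and the size of $Q$. It has $M=O(JN)$ terms, each $z_i$ is an input of $O(J)$ terms, and for all $(z,u)$,
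\[
\gap(Q,z)\le2J\gap(S,(z,u))+O(N/J).
\]
\end{lemma}

\begin{proof}
For each edge write $z_iz_j=2\big(\frac{z_i+z_j}2\big)^2-\frac12z_i^2-\frac12z_j^2$, and apply Lemma~\ref{lem:steps} to obtain $\hat Q$. Every new summand that arises from the edge $\{i,j\}$, with $i<j$, has the form
\[
c\,u\,(\alpha z_i+\alpha'z_j-t)=u\cdot c(\alpha z_i-t)+(1-u)\cdot(-c\alpha'z_j)+c\alpha'z_j ,
\]
where $|c|\le4/J$ and $\alpha,\alpha',t\in[0,1]$. This is a term with inputs $\{i,j\}$ plus a term with input $\{j\}$. Each $b_iz_i$ is a term with one input. All the affine functions involved take values in $[-1,1]$. Replacing each such function $g$ by $(1+g)/2$ gives a selector instance with $S=\hat Q/2+\text{const}$.
\end{proof}

\section{Complexity results for signed return games}\label{sec:hard}

Both main theorems follow from one reduction.

\begin{theorem}\label{thm:reduction}
Fix a rational $\gamma\in(0,1)$ and an integer $D\ge1$. There is a constant $C$ with the following property. Given a $D$-sparse quadratic instance $Q$ on $N$ variables and an integer $1/\eps\ge2$, one can construct a signed return game in time polynomial in $1/\eps$ and the size of $Q$. The game has $N$ designated players, each with actions $0$ and $1$. For every strategy of average regret at most $\eps^C$, their probabilities $z_i$ of playing action $1$ satisfy
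\[
\gap(Q,z)\le\eps N.
\]
The game can be chosen either (a) deterministic with at most $\eps^{-C}$ actions per state, or (b) with at most two actions per state.
\end{theorem}

We begin with the easier part (b).

\subsection{Games with two actions per state}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}(b)]
For each edge $\{i,j\}$ with $i<j$, put $w_{ij}(z_i)=2+a_{ij}z_i$ and $w_{ji}(z_j)=1+z_j$. Their product is $a_{ij}z_iz_j+a_{ij}z_i+2z_j+2$. Hence
\[
Q(z)=\sum_{\{i,j\}\in E}w_{ij}(z_i)w_{ji}(z_j)+\sum_iw_{ii}(z_i)+\text{const},
\]
where $w_{ii}(z_i)=2D+1+b_i'z_i$ for suitable $b_i'$ with $|b_i'|\le2D+1$. All these functions are non-negative on $[0,1]$, and $w_{ii}+\sum_{j:\{i,j\}\in E}w_{ij}\le W:=7D+2$.

Let $\eta=\gamma^2\eps/(2W^3)$. The game has a state $i$ of sign $\sigma_i$ for each variable, and one absorbing state with its own player. Action $a\in\{0,1\}$ at state $i$ moves to each neighbor $j$ with probability $\eta w_{ij}(a)$. It stays at $i$ with probability $\gamma\eta^2w_{ii}(a)$, and otherwise moves to the absorbing state.

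The walk avoids absorption for three steps with probability at most $(\eta W)^3$. Counting first returns at times one and two therefore gives
\[
0\le R_i(a)-\gamma^2\eta^2\Big(w_{ii}(a)+\sum_{j:\{i,j\}\in E}w_{ij}(a)w_{ji}(z_j)\Big)\le(\eta W)^3 .
\]
The expression in parentheses is affine in $a$, with slope $\partial_iQ(z)$. By Lemma~\ref{lem:return},
\[
\gap_i(Q,z)\le\frac{\Reg_i(\pi)}{\gamma^2\eta^2}+\frac\eps2 .
\]
There are at most $2N$ players. So average regret at most $\gamma^2\eta^2\eps/4$ implies $\gap(Q,z)\le\eps N$.
\end{proof}

\subsection{Games with deterministic transitions}

Fix a selector instance $S$ in which each $z_i$ is an input of at most $\Delta$ terms, where $\Delta\ge2$. Let $\xi\le1/(100\Delta)$ be a positive integer power of $\gamma$. Until the end of the proof of Lemma~\ref{lem:simulate}, the constants in $O(\cdot)$ are absolute.

\paragraph{The scheme:}
There are three groups of vertices.
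\begin{itemize}
\item Each $z_i$ has a vertex $\vvar_i$, and vertices $\vexit_{i,0}$ and $\vexit_{i,1}$.
\item Each term $e$ has vertices $\vhub_e$, $\vcap_e$ and $\vsel_e$.
\item A \emph{pin} of $e$ is a triple $k=(e,i,a)$ with $i\in I_e$ and $a\in\{0,1\}$. Write $g_k=g_{e,i}(a)$. The pin has a vertex $\vpin_k$ and $\lfloor g_k/\xi\rfloor$ further vertices $o$, called its \emph{drains}.
\end{itemize}
Table~\ref{tab:scheme} lists the signs and all the arcs. Hubs and drains have height $0$. The vertices $\vcap$ and $\vpin$ have height $1$, and $\vsel$, $\vvar$ and $\vexit$ have heights $2$, $3$ and $4$. We use the $T$-realization with $\eta=\gamma^T=\xi^9$.

Given a strategy, we read off $z_i=\pi(\vvar_i\to\vexit_{i,1})$ and $u_{e,i}=\pi(\vsel_e\to\vvar_i)$. For $k=(e,i,a)$ we also write
\begin{align*}
p_k&=\pi(\vhub_e\to\vpin_k), & t_k&=\pi(\vpin_k\to\vexit_{i,a}), & x_k&=\pi(\vexit_{i,a}\to\vhub_e),\\
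y_e&=\pi(\vhub_e\to\vcap_e), & \alpha_e&=\pi(\vcap_e\to\vsel_e), & \mu_k&=u_{e,i}\,\pi(\vvar_i\to\vexit_{i,a}).
\end{align*}
The numbers $\mu_k$ sum to $1$ over the pins of $e$. Put $\bar x_e=\sum_k\mu_kx_k$, summed over these pins, and put $\phi_e=y_e\alpha_e$.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|l|l|l|c|l|}
\hline
Tail (sign) & Head & Type & Weight & Yield\\
\hline\hline
$\vhub_e$ $(+)$ & $\vhub_e$ & long & $\xi^2$ & $\xi^2$\\
 & $\vpin_k$, for each pin $k$ of $e$ & short & $1$ & $\xi t_kx_k$\\
 & $\vcap_e$ & short & $1$ & $\alpha_e\bar x_e$\\
\hline
$\vcap_e$ $(-)$ & $\vcap_e$ & long & $\xi^5$ & $\xi^5$\\
 & $\vsel_e$ & short & $1$ & $y_e\bar x_e$\\
\hline
$\vsel_e$ $(\sigma_e)$ & $\vvar_i$, for $i\in I_e$ & short & $1$ & $\phi_e\big((1-z_i)x_{(e,i,0)}+z_ix_{(e,i,1)}\big)$\\
\hline
$\vvar_i$ $(\sigma_i)$ & $\vexit_{i,a}$, for $a\in\{0,1\}$ & short & $1$ & $\sum_{e:\,i\in I_e}\phi_eu_{e,i}x_{(e,i,a)}$\\
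\hline
$\vexit_{i,a}$ $(-)$ & $\vexit_{i,a}$ & long & $\xi^2$ & $\xi^2$\\
 & $\vhub_e$, for each $e$ with $i\in I_e$ & long & $1$ & $\xi p_kt_k+\phi_e\mu_k$\\
\hline
$\vpin_k$ $(-)$ & $\vexit_{i,a}$ & short & $\xi$ & $\xi p_kx_k$\\
 & each drain $o$ of $k$ & long & $1$ & $\pi(o\to\vpin_k)$\\
\hline
drain $o$ of $k$ $(+)$ & $o$ & long & $\xi^2$ & $\xi^2$\\
 & $\vpin_k$ & short & $1$ & $\pi(\vpin_k\to o)$\\
\hline
\end{tabular}
\caption{The arcs of the scheme. Throughout, $k=(e,i,a)$.}
\label{tab:scheme}
\end{table}

The cycles with exactly one long arc are the loops, the cycles $\vpin\to o\to\vpin$, and the cycles
\[
\vhub\to\vpin\to\vexit\to\vhub
\qquad\text{and}\qquad
\vhub\to\vcap\to\vsel\to\vvar\to\vexit\to\vhub .
\]
This gives the last column of the table. The cycles of the last kind encode $S$. The role of the others is to force $x_k\approx\xi+\xi^2g_k$ and $\phi_e\approx\xi^5$, whatever $z$ and $u$ are.

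\begin{lemma}\label{lem:simulate}
For every strategy $\pi$ of this game,
\[
\gap(S,(z,u))\le O(\Delta\xi)(N+M)+2\Delta^5\xi^{-18}\sum_v\Reg_v(\pi).
\]
\end{lemma}

We set up the proof with two claims. Call the variables $z_i$ and the terms \emph{sites}. Distances between sites are measured in the graph that joins each term to its inputs. Every vertex of the scheme belongs to one site, with pins and drains belonging to their term. Put $\zeta=\xi^8$, and call a site \emph{bad} if one of its vertices has local regret above $\zeta$. At every vertex of a site that is not bad, the definition of local regret gives
\begin{equation}\label{eq:rule}
\text{an arc of probability at least $p$ has yield within $\zeta/p$ of the best yield.}\tag{$*$}
\end{equation}
The best yield is the largest one at a positive vertex and the smallest one at a negative vertex.

\paragraph{Upper bounds on the flows:}
We first show that each hub mostly uses its loop.

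\begin{claim}\label{claim:upper}
Suppose that no site within distance $1$ of the term $e$ is bad. Then $y_e\le4\xi^3$, and every arc leaving $\vhub_e$ has yield at most $\xi^2+2\zeta$. Moreover, for every pin $k$ of $e$ and every drain $o$ of $k$,
\[
\pi(\vpin_k\to o)\le\xi^2+2\zeta,\qquad t_k\ge1-2\xi,\qquad x_k\le2\xi .
\]
\end{claim}

\begin{proof}
Let $k=(e,i,a)$, and suppose that $\pi(\vpin_k\to o)>\xi^2+2\zeta$. By \eqref{eq:rule}, the drain $o$ then uses its loop with probability below $1/2$. So the arc $\vpin_k\to o$ has yield above $1/2$ and probability above $\xi^2$, while the arc from $\vpin_k$ to $\vexit_{i,a}$ has yield at most $\xi$. This contradicts \eqref{eq:rule} at the negative vertex $\vpin_k$. There are at most $1/\xi$ drains, so $t_k\ge1-2\xi$ follows.

Next suppose that $p_k>3\xi$. Comparing with the loop of $\vhub_e$ by \eqref{eq:rule} gives $\xi t_kx_k\ge\xi^2/2$, so $x_k\ge\xi/2$. The arc $\vexit_{i,a}\to\vhub_e$ has yield at least $3\xi^2(1-2\xi)\ge2\xi^2$. This exceeds the yield of the loop at $\vexit_{i,a}$ by at least $\xi^2>2\zeta/\xi$, which contradicts \eqref{eq:rule}. Hence $p_k\le3\xi$.

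Now suppose that $y_e>4\xi^3$. Then \eqref{eq:rule} at $\vhub_e$ gives $\alpha_e\bar x_e\ge\xi^2/2$. The local regret of $\vcap_e$ is at least
\[
\alpha_e(y_e\bar x_e-\xi^5)\ge2\xi^5-\xi^5>\zeta,
\]
a contradiction. Hence $y_e\le4\xi^3$.

A term has at most four pins, so $\vhub_e$ uses its loop with probability at least $1-12\xi-4\xi^3\ge1/2$. By \eqref{eq:rule}, all its yields are at most $\xi^2+2\zeta$. In particular $\xi t_kx_k\le\xi^2+2\zeta$, which gives $x_k\le2\xi$.
\end{proof}

\paragraph{Matching lower bounds:}
We now show that the auxiliary cycles are all in use, and that this determines the flows.

\begin{claim}\label{claim:exact}
Suppose that no site within distance $3$ of the term $e$ is bad. Then, for every pin $k$ of $e$,
\[
x_k=\xi+\xi^2g_k+O(\xi^3),\qquad\text{and}\qquad\phi_e=\xi^5(1+O(\xi)).
\]
\end{claim}

\begin{proof}
Let $k=(e,i,a)$. Claim~\ref{claim:upper} applies to every term that has $i$ as an input. So $\vexit_{i,a}$ uses its loop with probability at least $1-2\Delta\xi\ge1/2$. This vertex is negative, so \eqref{eq:rule} gives
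\[
\xi p_kt_k+\phi_e\mu_k\ge\xi^2-2\zeta .
\]
Since $\phi_e\le y_e\le4\xi^3$, we obtain $p_k\ge\xi/2$. Then \eqref{eq:rule} at $\vhub_e$ gives $\xi t_kx_k\ge\xi^2-2\zeta/\xi$. Together with Claim~\ref{claim:upper}, this shows
\begin{equation}\label{eq:tx}
|t_kx_k-\xi|\le2\xi^6,\qquad\text{and in particular}\qquad x_k\ge\xi/2 .
\end{equation}

The arc $\vpin_k\to\vexit_{i,a}$ therefore has yield at least $\xi^3/4$, and it has probability at least $1/2$. By \eqref{eq:rule}, every arc leaving $\vpin_k$ has yield at least $\xi^3/4-2\zeta\ge\xi^3/8$. That is, $\pi(o\to\vpin_k)\ge\xi^3/8$ for every drain $o$ of $k$. Applying \eqref{eq:rule} at $o$ gives $\pi(\vpin_k\to o)\ge\xi^2-8\xi^5$. With the upper bound from Claim~\ref{claim:upper},
\[
t_k=1-\lfloor g_k/\xi\rfloor\big(\xi^2+O(\xi^5)\big)=1-\xi g_k+O(\xi^2).
\]
Substituting into \eqref{eq:tx} proves the formula for $x_k$.

Averaging over the pins gives $\xi/2\le\bar x_e\le2\xi$ and $\bar x_e=\xi(1+O(\xi))$. By Claim~\ref{claim:upper}, $\alpha_e\bar x_e\le\xi^2+2\zeta$, so $\alpha_e\le1/2$. We now apply \eqref{eq:rule} three times.
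\begin{itemize}
\item For the loop of $\vcap_e$ it gives $y_e\bar x_e\ge\xi^5-2\zeta$. Hence $y_e\ge\xi^4/4$.
\item For the arc $\vhub_e\to\vcap_e$ it then gives $\alpha_e\bar x_e\ge\xi^2-4\xi^4$. Hence $\alpha_e\ge\xi/4$.
\item For the arc $\vcap_e\to\vsel_e$ it then gives $y_e\bar x_e\le\xi^5+4\xi^7$.
\end{itemize}
Therefore $\phi_e=(y_e\bar x_e)(\alpha_e\bar x_e)/\bar x_e^2=\xi^5(1+O(\xi))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:simulate}]
Consider a site with no bad site within distance $4$. If it is a variable $z_i$, then Claim~\ref{claim:exact} applies to all its terms. The yield of action $1$ at $\vvar_i$ minus the yield of action $0$ is
\[
\sum_{e:\,i\in I_e}\phi_eu_{e,i}\big(x_{(e,i,1)}-x_{(e,i,0)}\big)=\xi^7\Big(\frac{\partial S}{\partial z_i}+O(\Delta\xi)\Big).
\]
If it is a term $e$ with inputs $i<j$, then the difference of the two yields at $\vsel_e$ is
\[
\xi^7\big(g_{e,i}(z_i)-g_{e,j}(z_j)+O(\xi)\big)=\xi^7\Big(\frac{\partial S}{\partial u_e}+O(\xi)\Big).
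\]
A vertex $v$ with two yields $Y_0,Y_1$ and probability $q$ on action $1$ has local regret $\max_{c\in[0,1]}\sigma_v(Y_1-Y_0)(c-q)$. So in both cases the corresponding variable of $S$ has gap at most $\zeta/\xi^7+O(\Delta\xi)=O(\Delta\xi)$.

It remains to count the other sites. By Lemma~\ref{lem:scheme}, a bad site contains a vertex with $\Reg_v(\pi)>\eta(\zeta-\eta)\ge\xi^{18}$. Thus there are at most $\xi^{-18}\sum_v\Reg_v(\pi)$ bad sites. At most $2\Delta^4$ sites lie within distance $4$ of each one. Every variable of $S$ has gap at most $\Delta$, and the lemma follows.
\end{proof}

\subsection{Combining the reductions}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}(a)]
Constants may now depend on $\gamma$ and $D$. Apply Lemma~\ref{lem:selector} and then Lemma~\ref{lem:simulate}, with $\Delta=O(J)$ and $M=O(JN)$. The scheme has $O(JN/\xi)$ arcs and out-degree $O(1/\xi)$. Each arc becomes a path of length $O(\log(1/\xi))$, so the game has $O(JN/\xi^2)$ players. For a strategy of average regret $\bar r$ we obtain
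\[
\frac{\gap(Q,z)}N\le O(1/J)+O(J^3\xi)+O(J^7\xi^{-20})\,\bar r .
\]
Choose $J=\Theta(1/\eps)$ so that the first summand is at most $\eps/3$. Then choose a power $\xi=\Theta(\eps^4)$ of $\gamma$ so that $\xi\le1/(100\Delta)$ and the second summand is at most $\eps/3$. For a large enough constant $C$, the out-degree is at most $\eps^{-C}$, and $\bar r\le\eps^C$ makes the third summand at most $\eps/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Take $Q$ and $c$ from Proposition~\ref{prop:bcch}. We may assume that $c$ is a positive integer and that $N\ge2$. Apply Theorem~\ref{thm:reduction} with $\eps=N^{-c-1}$. The game has $n\ge N$ players, so an $n^{-C(c+1)}$-NE has average regret at most $\eps^C$. It therefore gives $\gap_i(Q,z)\le\gap(Q,z)\le N^{-c}$ for all $i$. Membership in $\ppad$ is from~\cite{JMS22}.
\end{proof}

For constant accuracy we replace Proposition~\ref{prop:bcch} by the following statement, proved in Appendix~\ref{app:minmax}.

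\begin{proposition}\label{prop:const}
Assume PCP for PPAD. There are constants $D$ and $\eps_1>0$ such that it is $\ppad$-hard, given a $D$-sparse quadratic instance $Q$ on $N$ variables, to find $z$ with $\gap(Q,z)\le\eps_1N$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
Decrease $\eps_1$ so that $1/\eps_1\ge2$ is an integer, and apply Theorem~\ref{thm:reduction} to the instances of Proposition~\ref{prop:const}. This proves hardness for average regret $\eps=\eps_1^C$, with $A=\eps_1^{-C}$ in case (a). Every $\eps$-NE has average regret at most $\eps$, and computing an $\eps$-NE is in $\ppad$. So both problems are $\ppad$-complete.
\end{proof}

\appendix
\section{Quadratic min-max instances at constant accuracy}\label{app:minmax}

We prove Proposition~\ref{prop:const}. In this appendix all constants depend only on the numbers $\eps_0$ and $\delta_0$ from PCP for PPAD. On $\mathbb R^m$ we use $\langle v,v'\rangle=\frac1m\sum_jv_jv_j'$ and $\|v\|^2=\langle v,v\rangle$.

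\subsection{From circuits to smooth fixed points}

Each gate has a continuous function $g:[0,1]^2\to[0,1]$ such that any output within $\eps_0$ of $g(a,b)$ satisfies the gate. This is immediate for arithmetic gates. For the other gates, the inputs that force true and the inputs that force false have disjoint closures, and we take $g$ to be $1$ and $0$ on these closures. Round the parameters $\alpha$ to a fixed grid and pass to Bernstein polynomials. This approximates every $g$ within $\eps_0/2$ by a member of a fixed finite family of polynomials that map $[0,1]^2$ into $[0,1]$.

Delete the nodes that occur in no gate. The number $m$ of remaining nodes is at most three times the number of gates. Define $G:[0,1]^m\to[0,1]^m$ by letting $G_j$ be the polynomial of the gate with output $j$, or $0$ if there is no such gate. The Jacobian $G'$ satisfies $|G'(y)v|_\infty\le L|v|_\infty$ for a constant $L\ge1$.

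Put $\delta=\eps_0\sqrt{\min(\delta_0,1)/12}$, and call $y$ a \emph{solution} if $\|G(y)-y\|\le\delta$. A solution has at most $4\delta^2m/\eps_0^2\le\delta_0m/3$ coordinates with $|G_j(y)-y_j|>\eps_0/2$. So it satisfies all but a $\delta_0$ fraction of the gates.

\subsection{A min-max instance with terms of bounded arity}

The inner gadget is bounded and periodic in a parameter $\theta$. Nevertheless, its derivative in $\theta$ is positive at every point of small gap that does not contain a solution.

For $x,y\in[0,1]^m$ and $p=x-y$, let
\[
h_{t,\lambda}(x,y)=\|x\|^2-\|y\|^2-2t\langle G(y),p\rangle+\lambda\|p\|^2,
\]
where $x$ minimizes and $y$ maximizes. Put $\tau=\delta^2/160$ and $\Lambda=16(L+2)/\tau^2$. Fix smooth functions $t(\theta)$ and $\lambda(\theta)$ of period $10$ that behave as follows, where arrows denote monotone change:
\[
\begin{array}{c|cccccc}
\theta&[0,5]&[5,6]&[6,7]&[7,8]&[8,9]&[9,10]\\\hline
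t&1&1&1\searrow0&0&0\nearrow1&1\\
\lambda&\theta/5&1\nearrow\Lambda&\Lambda&\Lambda\searrow-\Lambda&-\Lambda&-\Lambda\nearrow0
\end{array}
\]
We choose them so that $|t'|\le2$ and $\lambda'\ge-4\Lambda$. For $\omega=(x,y,\tilde x,\tilde y)$, define
\[
\Psi(\theta;\omega)=h_{t(\theta),\lambda(\theta)}(x,y)+h_{t(\theta+5),\lambda(\theta+5)}(\tilde x,\tilde y).
\]
Both $|\Psi|$ and $|\partial_\theta\Psi|$ are bounded by a constant $B$.

\begin{lemma}\label{lem:periodic}
There is a constant $C_1$ such that, if neither $y$ nor $\tilde y$ is a solution, then for all $\theta$,
\[
\partial_\theta\Psi(\theta;\omega)\ge\tau-C_1\gap(\Psi(\theta;\cdot),\omega).
\]
\end{lemma}

\begin{proof}
Put $\rho=\tau/(2\Lambda)$ and $C_1=(\tau+B)/\rho$. The inequality is trivial if the gap exceeds $\rho$, so assume that it is at most $\rho$. For the first summand of $\Psi$, this implies that for all $x',y'\in[0,1]^m$,
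\begin{equation}\label{eq:vi}
\rho\ge2\langle x-tG(y)+\lambda p,\,x-x'\rangle-2\langle y-tG(y)+\lambda p,\,y'-y\rangle-2t\langle G'(y)(y'-y),\,p\rangle .
\end{equation}
The derivative of that summand in $\theta$ is $\lambda'\|p\|^2-2t'\langle G(y),p\rangle$. We bound it on each interval.
\begin{itemize}
\item On $[0,5]$, take $x'=(G(y)+\lambda y)/(1+\lambda)$ and $y'=y$ in \eqref{eq:vi}. This gives $2\|x-x'\|^2\le\rho\le\delta^2/8$. Also $\|x'-y\|=\|G(y)-y\|/(1+\lambda)\ge\delta/2$. Hence $\|p\|\ge\delta/4$, and the derivative is at least $\delta^2/80=2\tau$.
\item On $[5,6]$ and $[9,10]$, the derivative is non-negative.
\item On $[6,7]$ take $x'=y'=y$, and on $[8,9]$ take $x'=y'=x$. In both cases $\rho\ge2\Lambda\|p\|^2-2-2L$. So $\|p\|^2\le(L+2)/\Lambda=\tau^2/16$, and the derivative is at least $-4\|p\|\ge-\tau$.
\item On $[7,8]$, where $t=0$, take $x'=y$ and $y'=x$. This gives $2\|p\|^2\le\rho$, so the derivative is at least $-2\Lambda\rho=-\tau$.
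\end{itemize}
The same bounds hold for the second summand. One of $\theta$ and $\theta+5$ lies in $[0,5]$ modulo $10$. Hence $\partial_\theta\Psi\ge2\tau-\tau=\tau$.
\end{proof}

Now let $q\in[0,1]^m$ be a vector of maximizing variables, and put $F(q)=G(q)-q$ and $K=6(L+1)B/(\tau\delta^4)$. Take a separate block of variables $\omega_{w,s}$ for each $w\in[m]$ and $s\in\{+1,-1\}$. With $a_+=\max(a,0)$, define
\[
f(q,\omega)=\frac1m\sum_{w,s}\big(sF_w(q)\big)_+^3\;\Psi(sKq_w;\omega_{w,s}).
\]

\begin{lemma}\label{lem:outer}
There is a constant $\eps_2>0$ such that, if $\gap(f,(q,\omega))\le\eps_2$, then $q$ or one of the vectors $y,\tilde y$ in the blocks $\omega_{w,s}$ is a solution.
\end{lemma}

\begin{proof}
Suppose that none of the vectors $y,\tilde y$ is a solution. Write $F=F(q)$, and let $\Gamma_{w,s}$ be the gap of $\Psi(sKq_w;\cdot)$ at $\omega_{w,s}$. The $\omega$-variables contribute $\frac1m\sum_{w,s}(sF_w)_+^3\Gamma_{w,s}$ to the gap of $f$, so this sum is at most $\eps_2$.

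Since $q+F=G(q)$ lies in the cube, the derivative of $f$ in $q$ along $F$ is at most $\eps_2$. For each $w$, at most one sign $s$ contributes to this derivative. Moreover, $|F_w|\le1$, and the derivative of $F_w$ along $F$ is at most $L+1$ in absolute value. By the product rule and Lemma~\ref{lem:periodic},
\begin{align*}
\eps_2&\ge\frac Km\sum_{w,s}(sF_w)_+^4\,(\tau-C_1\Gamma_{w,s})-3(L+1)B\\
&\ge K\tau\|F\|^4-KC_1\eps_2-3(L+1)B,
\end{align*}
where the last step uses $\frac1m\sum_wF_w^4\ge\|F\|^4$. For $\eps_2=3(L+1)B/(1+KC_1)$ this gives $\|F\|\le\delta$, so $q$ is a solution.
\end{proof}

Expanding the inner products writes $f_1:=m^2f$ as a sum of $M=4m^2$ terms. Each term belongs to a fixed finite family of $C^2$ functions of seven arguments, which may repeat. The arguments are $q_w$, the two inputs of $G_w(q)$, a pair $x_j,y_j$, and the two inputs of $G_j(y)$. By Lemma~\ref{lem:outer}, any point at which $f_1$ has gap at most $\eps_2M/4$ supplies $4m+1$ candidates, one of which is a solution. We can test each candidate against the circuit.

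\subsection{Reduction to sparse quadratic instances}

\begin{proof}[Proof of Proposition~\ref{prop:const}]
Put $\beta=\eps_2/16$. We modify $f_1$ in three steps, each of which costs at most $\beta M$ in the gap.

\emph{Bounding the number of occurrences.}
Give each of the $7M$ argument positions $o$ its own variable $\chi_o$. Its sign $\sigma_o$ is that of the variable $v(o)$ which occupied the position. Let $z_v$ be the mean of the copies of $v$, and join these copies by an expander. By this we mean a graph of bounded degree with
\[
\mathcal E_v(\chi):=\sum_{\text{edges }\{o,o'\}}(\chi_o-\chi_{o'})^2\ge c_0\sum_{o:\,v(o)=v}(\chi_o-z_v)^2
\]
for all $\chi$, where $c_0>0$ is an absolute constant. Such graphs can be constructed in polynomial time for every number of vertices; see~\cite[Section 2]{Din07}. Let $\varphi(\chi)$ be the sum of the $M$ terms in the new variables, and put
\[
f_2=\varphi-\kappa\sum_v\sigma_v\mathcal E_v .
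\]

Let $c_v\in[0,1]$ attain the maximum in $\gap_v(f_1,z)$. The derivative of $\mathcal E_v$ in the direction $(c_v-\chi_o)_o$ is $-2\mathcal E_v(\chi)$. The terms have bounded and Lipschitz gradients. So for a constant $C_2$ that does not depend on $\kappa$,
\begin{align*}
\gap(f_2,\chi)&\ge\sum_o\sigma_o\,\partial_o\varphi(\chi)\,(c_{v(o)}-\chi_o)+2\kappa\sum_v\mathcal E_v(\chi)\\
&\ge\gap(f_1,z)+\sum_o\Big(2\kappa c_0(\chi_o-z_{v(o)})^2-C_2|\chi_o-z_{v(o)}|\Big)\\
&\ge\gap(f_1,z)-\frac{7C_2^2}{8\kappa c_0}M .
\end{align*}
Fix $\kappa$ so that the loss is at most $\beta M$. Now $f_2$ is a sum of $O(M)$ terms from a fixed finite family, and each variable occurs in boundedly many terms.

\emph{Passing to polynomials.}
Polynomials with rational coefficients are dense in $C^1$ on a cube. Replace each member of the family by such a polynomial, close enough that the resulting function $f_3$ satisfies $\gap(f_2,\chi)\le\gap(f_3,\chi)+\beta M$. These finitely many polynomials are built into the reduction. The identity
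\[
\chi_1\cdots\chi_d=\frac{d^d}{d!}\sum_{I\subseteq[d]}(-1)^{d-|I|}\Big(\frac1d\sum_{i\in I}\chi_i\Big)^d,
\]
in which variables may repeat, writes $f_3$ as an affine function plus $O(M)$ multiples of powers of normalized linear forms. Their coefficients and exponents are bounded.

\emph{Passing to quadratics.}
Apply Lemma~\ref{lem:steps} with a large enough constant $J$. It gives a multilinear quadratic $f_4$ with rational coefficients such that $\gap(f_3,\chi)\le J\gap(f_4,(\chi,u))+\beta M$. Altogether,
\[
\gap(f_1,z)\le J\gap(f_4,(\chi,u))+3\beta M .
\]
The function $f_4$ has $N=O(M)$ variables, bounded coefficients, and boundedly many monomials per variable. Dropping its constant term and dividing by a constant gives a $D$-sparse quadratic instance $Q$, with $D$ constant. For a small enough constant $\eps_1$, any point at which $Q$ has gap at most $\eps_1N$ gives $\gap(f_1,z)\le4\beta M=\eps_2M/4$. As shown above, this yields an assignment that satisfies all but a $\delta_0$ fraction of the gates.
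\end{proof}

\end{document}
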